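# A Short Convergence Proof for Learning from Positive and Unlabeled Data under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier can be trained without negative examples if positive and unlabeled (PU) data are available. When the input distribution changes after training, importance weighting corrects the resulting bias. For the squared loss, Sakai and Shimizu (2019) showed that the learned parameter and the attained risk value converge at the parametric rate, using the perturbation theory of optimization problems. In this paper, we obtain both rates from one subtraction of linear equations and Chebyshev's inequality, with no a priori bound on the parameter. We also show that the moment condition implicit in the original proof is necessary for the theorem, so that the short proof loses no generality.

## 1 Introduction

In many classification tasks, only one class is ever recorded. An online shop, for instance, knows who bought a product, but the other visitors include both interested and uninterested customers. *PU learning* trains a classifier from such data by rewriting the risk in terms of the positive and unlabeled distributions (du Plessis, Niu, and Sugiyama 2015).

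The population of visitors may also change after the data are collected. If the dependence of the label on the input is preserved, this change is called *covariate shift*, and its standard remedy is importance weighting (Shimodaira 2000). Sakai and Shimizu (2019) combined the two techniques into the *PUc risk* and established a convergence theorem for its empirical minimizer. Their proof uses a growth lemma, a Lipschitz lemma for a family of perturbed objectives, a stability result of Bonnans and Shapiro (1998, Proposition 6.1), and the central limit theorem. A further argument then treats the risk value.

In this paper, we give a direct proof. We write one linear equation that contains both the minimizer and the minimum value, and subtract its empirical version from its population version. Both errors can be read off the resulting vector.

**Related work:** The perturbation argument was used for PU classification by du Plessis, Niu, and Sugiyama (2015), and also appears in Sakai, Niu, and Sugiyama (2021). Hjort and Pollard (1993) give another general route through convexity lemmas. The closest approach to ours is the usual analysis of least squares through its closed-form solution. Sugiyama et al. (2013) use it in a two-sample problem with a deterministic Gram matrix. When that matrix is random, its inverse is controlled by concentration (Hsu, Kakade, and Zhang 2014) or, for well-specified models, by exchangeability (Mourtada and Rosasco 2022).

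Our ingredients are classical. The linear equation is the *augmented normal equation* of linear prediction (see Makhoul 1975), and our final estimate is the standard absorption step for perturbed linear systems (Higham 2002, Chapter 7). Our contribution is to combine them so that they prove both halves of the theorem at once. The necessity result rests on the classical converse of the central limit theorem (see, e.g., Vakhania 1993). Pournaderi (2026) proved a similar necessity result for weighted conformal prediction, also by symmetrization and characteristic functions.

## 2 Background

This section recalls the setting of Sakai and Shimizu (2019), with shortened subscripts.

### 2.1 Problem Setting

Let $p_{\mathrm{tr}}(\boldsymbol x,y)$ and $p_{\mathrm{te}}(\boldsymbol x,y)$ be training and test densities on $\mathbb R^d\times\{\pm1\}$ with the same conditional distribution of $y$ given $\boldsymbol x$. We observe two independent samples:

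$$
\{\boldsymbol x_i^{\mathrm P}\}_{i=1}^{n_{\mathrm P}}\overset{\text{i.i.d.}}{\sim}p_{\mathrm{tr}}(\boldsymbol x\mid y=+1),\qquad
\{\boldsymbol x_k^{\mathrm U}\}_{k=1}^{n_{\mathrm U}}\overset{\text{i.i.d.}}{\sim}p_{\mathrm{tr}}(\boldsymbol x).
$$

We write $\mathrm E_{\mathrm P}$ and $\mathrm E_{\mathrm U}$ for the corresponding expectations. As in the original theorem, the class-prior $\pi:=p_{\mathrm{tr}}(y=+1)>0$ and the importance function $w(\boldsymbol x):=p_{\mathrm{te}}(\boldsymbol x)/p_{\mathrm{tr}}(\boldsymbol x)$ are known. The classifier is $g(\boldsymbol x)=\boldsymbol\beta^\top\boldsymbol\phi(\boldsymbol x)$, with $b$ fixed basis functions satisfying $0\le\phi_\ell\le1$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

### 2.2 Importance-Weighted PU Classification

Define

$$
\boldsymbol q:=\pi\,\mathrm E_{\mathrm P}[w\boldsymbol\phi],\qquad
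\boldsymbol H:=\mathrm E_{\mathrm U}[w\boldsymbol\phi\boldsymbol\phi^\top],\qquad
\boldsymbol h:=\mathrm E_{\mathrm U}[w\boldsymbol\phi].
$$

These are finite because $\pi\,\mathrm E_{\mathrm P}[w]\le\mathrm E_{\mathrm U}[w]\le1$. Replacing the expectations by sample averages gives $\widetilde{\boldsymbol q}$, $\widetilde{\boldsymbol H}$, and $\widetilde{\boldsymbol h}$. The PUc risk and its regularized empirical version, as defined for the original theorem, are

$$
\begin{aligned}
R(\boldsymbol\beta)&:=-\boldsymbol q^\top\boldsymbol\beta+\tfrac14\boldsymbol\beta^\top\boldsymbol H\boldsymbol\beta+\tfrac12\boldsymbol h^\top\boldsymbol\beta+1,\\
\widehat R(\boldsymbol\beta)&:=-\widetilde{\boldsymbol q}^\top\boldsymbol\beta+\tfrac14\boldsymbol\beta^\top\widetilde{\boldsymbol H}\boldsymbol\beta+\tfrac12\widetilde{\boldsymbol h}^\top\boldsymbol\beta+1+\lambda\|\boldsymbol\beta\|^2,
\end{aligned}
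$$

where $\lambda\ge0$ may depend on the data. Let $\boldsymbol\beta^*$ and $\widehat{\boldsymbol\beta}$ be their minimizers over $\mathbb R^b$.

The original statement treats $\boldsymbol\beta^*$ as unique, which means that $\boldsymbol H$ is positive definite. This holds when the basis functions are linearly independent over $p_{\mathrm{tr}}$ and $w>0$. We adopt the same convention, and cover singular $\boldsymbol H$ in Section 3.3.

## 3 Convergence of PU Classification under Covariate Shift

We now explain the idea of the proof, state the theorem, and examine its assumptions.

### 3.1 Proposed Approach

After a coordinate equal to one is appended to $\boldsymbol\beta$, each risk becomes a quadratic form $\boldsymbol z^\top\boldsymbol G\boldsymbol z$. At the minimizer, the vector $\boldsymbol G\boldsymbol z$ consists of $b$ zeros followed by the minimum value. Comparing the population and empirical versions of this equation therefore compares the minimizers and the minimum values together.

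### 3.2 Convergence Analysis

The original proof applies the central limit theorem to $\widetilde{\boldsymbol h}$, and thereby assumes

$$
\sigma^2:=\mathrm E_{\mathrm U}\big[w^2\|\boldsymbol\phi\|^2\big]<\infty. \tag{1}
$$

We state this condition explicitly. The whole proof of the following theorem is in Appendix A.

**Theorem 1** (Sakai and Shimizu 2019). *Let $r:=1/\sqrt{n_{\mathrm P}}+1/\sqrt{n_{\mathrm U}}$. Suppose that Eq. (1) holds and $\lambda=\mathcal O_p(r)$. As $n_{\mathrm P},n_{\mathrm U}\to\infty$, the minimizer $\widehat{\boldsymbol\beta}$ exists and is unique with probability tending to one, and*

$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|=\mathcal O_p(r),\qquad
|\widehat R(\widehat{\boldsymbol\beta})-R(\boldsymbol\beta^*)|=\mathcal O_p(r).
$$

The model may be misspecified, the weights may be unbounded, and the two sample sizes may grow at unrelated speeds.

**Discussion:** The proof needs neither of the two original lemmas, nor the stability theorem, nor the central limit theorem. It also saves two steps of the closed-form approach, which controls the random inverse $(\widetilde{\boldsymbol H}+4\lambda\boldsymbol I)^{-1}$ and then substitutes the solution back into the objective. Here that inverse never appears, and one estimate gives both rates.

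### 3.3 Role of the Assumptions

The following observations are not used in the proof of Theorem 1. They confirm that our formulation is as general as the original one.

**Moment Condition** Although Eq. (1) is not listed in the original statement, it follows from the conclusion (see Appendix B).

**Proposition 2.** *Let $n_{\mathrm P}=n_{\mathrm U}\to\infty$ and $\lambda=\mathcal O_p(r)$. If both rates in Theorem 1 hold, then Eq. (1) holds.*

The condition is not automatic. Take $d=b=1$, $\phi_1\equiv1$, and labels given by a fair coin, with $p_{\mathrm{tr}}(x)=1$ and $p_{\mathrm{te}}(x)=1/(2\sqrt x)$ on $(0,1)$. Then $\beta^*=0$ and $\sigma^2=\int_0^1(4x)^{-1}\mathrm dx=\infty$, so the conclusion of the theorem fails.

**Bounded Parameters** The original analysis assumes $\|\boldsymbol\beta\|\le M$, which we do not need. One may instead read this assumption as a constraint, so that the estimator $\boldsymbol\beta'$ minimizes $\widehat R$ over a ball containing $\boldsymbol\beta^*$. On the event used in Appendix A, the eigenvalues of $\widetilde{\boldsymbol H}/4+\lambda\boldsymbol I$ lie between the constants $\epsilon/2$ and $L:=\|\boldsymbol H\|/4+\epsilon/2$. Expanding $\widehat R$ around $\widehat{\boldsymbol\beta}$ gives

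$$
\tfrac\epsilon2\|\boldsymbol\beta'-\widehat{\boldsymbol\beta}\|^2
\le\widehat R(\boldsymbol\beta')-\widehat R(\widehat{\boldsymbol\beta})
\le\widehat R(\boldsymbol\beta^*)-\widehat R(\widehat{\boldsymbol\beta})
\le L\|\boldsymbol\beta^*-\widehat{\boldsymbol\beta}\|^2=\mathcal O_p(r^2).
$$

Thus both rates also hold for $\boldsymbol\beta'$.

**Singular Gram Matrix** If $w$ vanishes on part of the training domain, $\boldsymbol H$ can be singular. In that case, $\boldsymbol H\boldsymbol a=\boldsymbol 0$ implies $\mathrm E_{\mathrm U}[w(\boldsymbol a^\top\boldsymbol\phi)^2]=0$. Hence $w\boldsymbol\phi$ lies in the range $V$ of $\boldsymbol H$ almost surely under both sampling distributions. Apart from the regularizer, both risks then depend only on the projection of $\boldsymbol\beta$ onto $V$. Appendix A applies with $V$ in place of $\mathbb R^b$, and proves Theorem 1 for the minimum-norm minimizers.

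## 4 Conclusions

We gave a short proof of the convergence theorem for importance-weighted PU classification. The augmented normal equations express the parameter error and the risk error through a single vector, whose size is controlled by Chebyshev's inequality. Read in the opposite direction, the same identity shows that the moment condition is necessary.

## A Proof of Theorem 1

Put $\boldsymbol c:=\boldsymbol h/4-\boldsymbol q/2$ and $\widetilde{\boldsymbol c}:=\widetilde{\boldsymbol h}/4-\widetilde{\boldsymbol q}/2$. Then $R(\boldsymbol\beta)=\boldsymbol z^\top\boldsymbol G\boldsymbol z$ and $\widehat R(\boldsymbol\beta)=\boldsymbol z^\top\widehat{\boldsymbol G}\boldsymbol z$, where

$$
\boldsymbol z:=\begin{pmatrix}\boldsymbol\beta\\1\end{pmatrix},\qquad
\boldsymbol G:=\begin{pmatrix}\boldsymbol H/4&\boldsymbol c\\ \boldsymbol c^\top&1\end{pmatrix},\qquad
\widehat{\boldsymbol G}:=\begin{pmatrix}\widetilde{\boldsymbol H}/4+\lambda\boldsymbol I&\widetilde{\boldsymbol c}\\ \widetilde{\boldsymbol c}^\top&1\end{pmatrix}.
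$$

Each entry of $\widetilde{\boldsymbol H}$, $\widetilde{\boldsymbol h}$, and $\widetilde{\boldsymbol q}$ is an unbiased average of $n_{\mathrm U}$ or $n_{\mathrm P}$ i.i.d. terms. These terms have second moment at most $\sigma^2$, because $0\le\phi_\ell\le1$ and $\pi^2p_{\mathrm{tr}}(\boldsymbol x\mid y=+1)\le p_{\mathrm{tr}}(\boldsymbol x)$. Chebyshev's inequality and $\lambda=\mathcal O_p(r)$ give

$$
\eta:=\|\boldsymbol G-\widehat{\boldsymbol G}\|=\mathcal O_p(r).
$$

Let $\epsilon>0$ be the smallest eigenvalue of $\boldsymbol H/4$. We work on the event $\eta\le\epsilon/2$, whose probability tends to one. On it, the upper left block of $\widehat{\boldsymbol G}$ is positive definite, so $\widehat{\boldsymbol\beta}$ exists and is unique.

Let $\boldsymbol z^*$ and $\widehat{\boldsymbol z}$ correspond to $\boldsymbol\beta^*$ and $\widehat{\boldsymbol\beta}$. The first $b$ coordinates of $\boldsymbol G\boldsymbol z^*$ are $\nabla R(\boldsymbol\beta^*)/2=\boldsymbol 0$, so its last coordinate equals $\boldsymbol z^{*\top}\boldsymbol G\boldsymbol z^*$. The same reasoning applies to $\widehat{\boldsymbol G}\widehat{\boldsymbol z}$, and hence

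$$
\boldsymbol G\boldsymbol z^*=\begin{pmatrix}\boldsymbol 0\\R(\boldsymbol\beta^*)\end{pmatrix},\qquad
\widehat{\boldsymbol G}\widehat{\boldsymbol z}=\begin{pmatrix}\boldsymbol 0\\ \widehat R(\widehat{\boldsymbol\beta})\end{pmatrix}.
$$

By these equations and the symmetry of $\boldsymbol G$, the vector $\boldsymbol u:=(\boldsymbol G-\widehat{\boldsymbol G})\widehat{\boldsymbol z}$ contains both errors:

$$
(u_1,\dots,u_b)^\top=\tfrac14\boldsymbol H(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*),\qquad
\boldsymbol z^{*\top}\boldsymbol u=R(\boldsymbol\beta^*)-\widehat R(\widehat{\boldsymbol\beta}). \tag{2}
$$

In particular, $\|\widehat{\boldsymbol z}-\boldsymbol z^*\|=\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le\|\boldsymbol u\|/\epsilon$, so

$$
\|\boldsymbol u\|\le\eta\|\widehat{\boldsymbol z}\|\le\eta\|\boldsymbol z^*\|+\tfrac12\|\boldsymbol u\|.
$$

Thus $\|\boldsymbol u\|\le2\eta\|\boldsymbol z^*\|$, and Eq. (2) yields

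$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le\frac{2\|\boldsymbol z^*\|}{\epsilon}\,\eta,\qquad
|\widehat R(\widehat{\boldsymbol\beta})-R(\boldsymbol\beta^*)|\le2\|\boldsymbol z^*\|^2\eta.
$$

Both right-hand sides are $\mathcal O_p(r)$. □

## B Proof of Proposition 2

We use the following consequence of Fubini's theorem twice. If $X$ and $X'$ are independent and $X-X'$ is square-integrable, then so is $X-x'$ for some constant $x'$, and hence so is $X$.

The next lemma is classical. We include its standard proof for completeness.

**Lemma 3.** *If $X_1,X_2,\dots$ are i.i.d. real random variables and $n^{-1/2}\sum_{i\le n}X_i=\mathcal O_p(1)$, then $\mathrm E[X_1^2]<\infty$.*

*Proof.* Let $(X_i')$ be an independent copy of the sequence, and put $Y_i:=X_i-X_i'$. The characteristic function $\psi(t)=|\mathrm E[e^{\mathrm itX_1}]|^2$ of $Y_1$ takes values in $[0,1]$. Since $S_n:=n^{-1/2}\sum_{i\le n}Y_i=\mathcal O_p(1)$, there is $t>0$ such that $\psi(t/\sqrt n)^n=\mathrm E[\cos(tS_n)]\ge1/2$ for all large $n$. Therefore

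$$
n\,\mathrm E[1-\cos(tY_1/\sqrt n)]=n\big(1-\psi(t/\sqrt n)\big)\le-n\log\psi(t/\sqrt n)\le\log2.
$$

Fatou's lemma gives $t^2\mathrm E[Y_1^2]/2\le\log2$. Hence $X_1$ is square-integrable. □

We now prove the proposition, writing $n:=n_{\mathrm P}=n_{\mathrm U}$. Even without Eq. (1), the law of large numbers gives $\eta=o_p(1)$, so Eq. (2) holds with probability tending to one. Since the last coordinate of $\boldsymbol z^*$ is one, Eq. (2) and the two assumed rates imply $\|\boldsymbol u\|=\mathcal O_p(n^{-1/2})$. Consequently,

$$
\|(\widehat{\boldsymbol G}-\boldsymbol G)\boldsymbol z^*\|\le\|\boldsymbol u\|+\eta\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|=\mathcal O_p(n^{-1/2}).
$$

Let $g^*:=\boldsymbol\beta^{*\top}\boldsymbol\phi$, and define

$$
\boldsymbol f_{\mathrm U}:=\frac w4\begin{pmatrix}(1+g^*)\boldsymbol\phi\\ g^*\end{pmatrix},\qquad
\boldsymbol f_{\mathrm P}:=\frac{\pi w}2\begin{pmatrix}\boldsymbol\phi\\ g^*\end{pmatrix},\qquad
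\boldsymbol\xi_i:=\boldsymbol f_{\mathrm U}(\boldsymbol x_i^{\mathrm U})-\boldsymbol f_{\mathrm P}(\boldsymbol x_i^{\mathrm P}).
$$

Multiplying out gives

$$
(\widehat{\boldsymbol G}-\boldsymbol G)\boldsymbol z^*=\frac1n\sum_{i=1}^n(\boldsymbol\xi_i-\mathrm E[\boldsymbol\xi_i])+\lambda\begin{pmatrix}\boldsymbol\beta^*\\0\end{pmatrix}.
$$

The last term is $\mathcal O_p(n^{-1/2})$, so Lemma 3, applied to each coordinate, shows that $\boldsymbol\xi_1$ is square-integrable. The two samples are independent, so $\boldsymbol f_{\mathrm U}$ is square-integrable under $p_{\mathrm{tr}}$. That is, both $w(1+g^*)\boldsymbol\phi$ and $wg^*$ are square-integrable. Since $\boldsymbol\phi$ is bounded, the same holds for

$$
w\boldsymbol\phi=w(1+g^*)\boldsymbol\phi-(wg^*)\boldsymbol\phi,
$$

which is Eq. (1). □
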